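# On the Inherent Privacy of Continual Posterior Sampling: A Sharp Three-Halves Law

Claude

*Autonomous unpublished manuscript*

## Abstract

One draw from a Bayesian posterior can satisfy differential privacy (DP) without added noise. We ask what it costs to publish an exact posterior draw after every record of a data stream. If one draw costs $\rho$ in zero-concentrated DP, then $T$ independent draws cost $T\rho$. Only the marginal laws are prescribed, however, and the draws may be coupled.

For log-likelihoods of range at most $\sqrt\rho\le1$, we show that the best coupling has worst-case cost $\Theta(\rho\log^2(2T)+T\rho^{3/2})$. An online sampler attains this rate, and the lower bound holds for every coupling. A second sampler extends the three-halves law to sub-Gaussian and sub-exponential log-likelihoods, with one more logarithm in the first term and a bounded range of Rényi orders. If one draw after $t$ records costs $O(t^{-\gamma})$ with $\gamma>2/3$, exact draws can therefore be published forever on a finite budget. The exponent $2/3$ is sharp.

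## 1 Introduction

**Background and Motivation.** Zhou and Liu [1] characterize the Rényi DP of One-Posterior-Sampling (OPS) through exponential moments of the single-record log-likelihood ratio. They obtain explicit bounds when this ratio is uniformly bounded, sub-Gaussian or sub-exponential. Their guarantees concern one release from one dataset.

Bayesian inference is often sequential, and a curator who publishes a posterior draw as a predictor or data generator will want it to stay current. Redrawing after each record multiplies the privacy cost by the number of releases. Keeping an old draw is cheaper, but it has the wrong distribution. We study the mechanisms whose output has exactly the current posterior law at every time, a task we call *Continual Posterior Sampling* (CPS). How private can such a mechanism be?

**Our Contributions.**

- For log-likelihoods of range at most $\Delta\le1$, we give an online CPS mechanism of cost $O(\Delta^2\log^2(2T)+T\Delta^3)$, compared with $T\Delta^2/2$ from composition (Theorem 4). The first $1/\Delta$ releases together cost only a squared logarithm more than one.
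- We prove that both terms are necessary for every coupling, even one that sees the whole stream in advance (Theorem 5).
- We extend the law to unbounded log-likelihoods and to per-draw costs $\rho_t$ that decrease with time. The sum $\sum_t\rho_t$ is replaced by $\sum_t\rho_t^{3/2}$ plus a start-up term (Theorem 8). This gives the sharp threshold for infinite streams (Theorem 10).

**Related Work.** The privacy of a single posterior draw is studied in [1–4]. Repeated Bayesian releases have been analyzed by composition, for posterior means [5] and for Thompson sampling [6].

The closest results come from private online learning, where Gibbs samples are coupled so that they rarely change [7–9]. Write $\Delta$ for the per-step bound on log density ratios. The squared privacy parameter in [8, Theorem 4.3] contains terms of order $T^{2/3}\Delta^2$ and $T\Delta^3$. The bound of [9, Theorem 3.2] is also at least of order $T^{2/3}\Delta^2$ when squared, if the target law is updated at every step. It improves with batching, which releases stale samples. Both are $(\varepsilon,\delta)$ guarantees, and their marginals are approximate when the ratios are unbounded.

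The cubic term has thus appeared before in upper bounds. We replace $T^{2/3}$, which dominates whenever $T\Delta^3\le1$, by the optimal $\log^2(2T)$, with exact marginals and no $\delta$. The lower bound in [9] concerns the regret of low-switching algorithms, whereas ours allows arbitrary switching. Near-optimal private regret was recently obtained in [10], but a regret guarantee does not prescribe the marginals.

We use several known tools: dyadic noise from continual counting [11, 12], Poisson representations of couplings and max-stable processes [13, 14], and sequential embedding for lower bounds [15]. Our logarithmic lower bound parallels the one for counting [16] and uses the classical Hilbert-matrix witness [17].

## 2 Preliminaries

Let $\pi$ be a prior and $p(y|\theta)$ a likelihood. Records lie in a domain $\mathcal Y$, which may be a proper subset of the sample space. We assume that $p(y|\theta)>0$ on $\mathcal Y$ and that marginal likelihoods are finite. For a stream $\mathbf Y=(y_1,y_2,\dots)$, put $P_t=\pi(\cdot\,|\,y_1,\dots,y_t)$.

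Two streams are *neighbors* if they differ in one position. Primes denote quantities for the second stream. The letter $C$ denotes universal constants, and $\lesssim,\gtrsim$ hide such constants.

**Definition 1 (Rényi DP and zCDP [18, 19]).** Let $D_\alpha$ be the Rényi divergence, with $D_1$ the Kullback–Leibler divergence. A mechanism $\mathcal M$ is $(\alpha,\varepsilon)$-RDP if $D_\alpha(\mathcal M(\mathbf Y')\|\mathcal M(\mathbf Y))\le\varepsilon$ for all neighbors. It is $\rho$-zCDP if it is $(\alpha,\alpha\rho)$-RDP for all $\alpha>1$.

**Definition 2 (Continual Posterior Sampling).** Let $\mathcal T=\{t:n\le t<n+T\}$, where $n\ge1$ and $T\le\infty$. A CPS mechanism outputs $(\theta_t)_{t\in\mathcal T}$ such that $\theta_t\sim P_t$ for every fixed stream and every $t\in\mathcal T$. It is *online* if $\theta_t$ depends only on $y_1,\dots,y_t$ and internal randomness.

Our upper bounds are proved one ordered pair of streams at a time. They therefore also cover deletion of a record whose time slot is kept: treat the slot as a record of likelihood $1$, and require the hypotheses along both streams.

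**Proposition 1 (Known facts [1, 19, 20]).**

1. $D_\alpha$ is nondecreasing in $\alpha$, does not increase under post-processing, and is additive over countable products. The divergence of two joint laws is at most that of the first marginals plus the largest divergence of the conditional laws.
2. $D_\alpha(\mathcal N(v,I)\|\mathcal N(0,I))=\alpha\|v\|^2/2$.
3. If $\log(dP/dQ)$ is sub-Gaussian under $P$ with variance proxy $\nu^2$, then $D_\alpha(P\|Q)\le\alpha\nu^2/2$. By Hoeffding's lemma, range $R$ gives $\alpha R^2/8$.
4. A $\rho$-zCDP mechanism has $D_1\le g^2\rho$ on inputs differing in $g$ records.

## 3 A Framework for Continual Posterior Sampling

### 3.1 Interaction of Two Records

The privacy loss variable for adding $y$ at time $t$ is
$$c_{t,y}(\theta)=\log p(y|\theta)-\log\mathbb E_{P_t}[p(y|\cdot)].$$
In particular, $dP_{t+1}/dP_t=\exp(c_{t,y_{t+1}})$. Both upper bounds rest on the fact that one record changes the loss variable of another only at second order.

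**Lemma 2 (Second-order identity).** With $z=y_{t+1}$, the difference $c_{t,y}-c_{t+1,y}$ is the constant
$$\kappa=\log\big(1+\operatorname{Cov}_{P_t}(e^{c_{t,y}},e^{c_{t,z}})\big).$$

1. If $c_{t,y}$ and $c_{t,z}$ have range at most $\Delta$, then $|\kappa|\le\Delta^2/4$.
2. If both satisfy $\mathbb E_{P_t}e^{|c|/\sigma}\le4$ with $\sigma\le1/8$, then both satisfy $\|e^c-1\|_{L^2(P_t)}\le3\sigma$, and $|\kappa|\le11\sigma^2$.

The proof is in Appendix A.1.

### 3.2 Blocks

Our samplers divide time into blocks $\{b,\dots,b+m-1\}$ and use independent randomness in different blocks. Within a block, let
$$r_k=\frac{dP_{b+k}}{dP_b}\quad(0\le k<m),\qquad h=\lceil\log_2m\rceil+1.$$
Let $\mathcal I$ be the family of dyadic subintervals of $\{0,\dots,2^{h-1}-1\}$. Each $k$ belongs to exactly $h$ of them. Each suffix $\{k_0,\dots,2^{h-1}-1\}$ is partitioned by a family $\mathcal J(k_0)\subset\mathcal I$ of at most $h$ intervals.

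### 3.3 A Bound Valid for Every Coupling

**Lemma 3 (Information bound).** Let the stream $\mathbf Y(Z)$ depend on independent fair signs $Z=(Z_j)_{j\geq1}$, and let $O=\mathcal M(\mathbf Y(Z))$. Suppose events $E_j$ satisfy
$$|\Pr(O\in E_j\mid Z_j=1)-\Pr(O\in E_j\mid Z_j=-1)|\ge\beta_j\ge0.$$
Then
$$\sup_{z,z'}D_1\big(\mathcal M(\mathbf Y(z))\|\mathcal M(\mathbf Y(z'))\big)\ge\tfrac12\sum_j\beta_j^2.$$

The proof is in Appendix A.2. The lemma shows that coupling does not help general private mechanisms. If the $t$-th release is an $\varepsilon$-randomized response to the $t$-th bit of the first record, with $\varepsilon\le1$, every coupling costs $\gtrsim T\varepsilon^2$. The savings below depend on the multiplicative form of Bayes' rule.

## 4 DP Guarantees of CPS with Uniformly Bounded Log-Likelihood Ratio

Call a model *$\Delta$-bounded* if $\theta\mapsto\log p(y|\theta)$ has range at most $\Delta$ for each $y\in\mathcal Y$. By Proposition 1(3), one draw is then $\Delta^2/2$-zCDP under replacement of a record.

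**The two-candidate sampler.** Use blocks of length $m=\min\{T,\lfloor1/(2\Delta)\rfloor+1\}$, stopping the last one early if necessary. At the start of a block, draw $X,\tilde X$ independently from $P_b$. With independent standard normal variables $\zeta_I,\xi_i,\eta_k$, set
$$G_k=\frac1{\sqrt{2h}}\sum_{I\in\mathcal I:\,k\in I}\zeta_I+\frac1{\sqrt{2m}}\sum_{i=1}^k\xi_i+\sqrt{\frac12-\frac k{2m}}\;\eta_k,$$
$$a_k=\Phi^{-1}\!\left(\frac{1+r_k(X)-r_k(\tilde X)}2\right),$$
where $\Phi$ is the standard normal distribution function. Release $\theta_{b+k}=X$ if $a_k+G_k>0$, and $\theta_{b+k}=\tilde X$ otherwise.

**Theorem 4 (Upper bound).** For every $\Delta$-bounded model with $0<\Delta\le1$, every prior and every finite $T$, this is an online CPS mechanism. It is $\rho$-zCDP with
$$\rho\lesssim\Delta^2\log^2(2T)+T\Delta^3.$$

The full proof is in Appendix A.3. Selecting between the same two candidates reproduces every posterior in the block exactly. By Lemma 2, a changed record alters each increment of $(a_k)$ by $O(\Delta^2)$, apart from one jump of size $O(\Delta)$ when it arrives. The random walk in $G$ hides the small changes at cost $O(\Delta^2)$ per block. The dyadic noise hides the jump, so its logarithmic cost is paid only once.

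**Theorem 5 (Matching lower bound).** For every $0<\Delta\le1$, there are a $\Delta$-bounded model and a prior with the following property. For every finite $T$, every CPS mechanism on $\{1,\dots,T\}$, online or not, satisfies
$$\sup_{\text{neighbors}}D_1\big(\mathcal M(\mathbf Y')\|\mathcal M(\mathbf Y)\big)\gtrsim\Delta^2\log^2(2T)+T\Delta^3.$$

The proof is in Appendix A.4. In the model, the parameter is the index of one biased coin among many. Later records move the posterior to a new index every $O(1/\Delta)$ steps, and each move exposes a new bit of the first record with bias of order $\Delta$.

**Remark 6 (Approximate marginals and tempering).** For $T\ge C/\Delta$, the zCDP lower bound of order $T\Delta^3$ persists when each $\theta_t$ need only be within a small universal total variation distance of $P_t$ (Appendix A.4). Up to constants, exactness therefore adds only the logarithmic term.

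Our upper bounds never use the normalization of $p(\cdot|\theta)$, so they also apply to tempered posteriors [3]. At a fixed budget, the permitted inverse temperature rises from order $T^{-1/2}$ to order $T^{-1/3}$.

## 5 DP Guarantees of CPS with Sub-Gaussian or Sub-Exponential Log-Likelihood Ratio

The two-candidate rule requires bounded density ratios. We now assume only that, for every stream, every $y\in\mathcal Y$ and every $t\in\mathcal T$,
$$\mathbb E_{P_t}\exp(|c_{t,y}|/\sigma_t)\le4.\tag{1}$$

**Lemma 7 (Sufficient conditions).** For $\sigma_t\le1$, each of the following implies (1).

1. $\mathbb E_{P_t}\exp(|\log p(y|\theta)-a|/\sigma_t)\le2$ for some $a$ not depending on $\theta$.
2. $\sigma_t=\sqrt{3\rho_t}$, and both Rényi divergences between $P_t$ and its update by $y$ are at most $\alpha\rho_t$ for $1<\alpha\le1+1/\sigma_t$.

The proof is in Appendix A.1. Part 1 covers the sub-Gaussian regime of [1] with $\sigma_t=C\nu$, where $\nu^2$ is the variance proxy. It covers the sub-exponential regime with parameters $(\nu^2,b)$ with $\sigma_t=C\max\{\nu,b\}$. Part 2 shows that the privacy of one draw is itself sufficient.

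**The Poisson sampler.** A block starting at $b$ has length $m=\lceil1/(4\sigma_b)\rceil$, truncated at the end of $\mathcal T$. Let $\mu$ be the law of $(x,\zeta)$, where $x\sim P_b$ and the $(\zeta_I)_{I\in\mathcal I}$ are standard Laplace variables, all independent. Define
$$V_k(\zeta)=\frac1{4h}\sum_{I\ni k}\zeta_I,\qquad\omega_k(x,\zeta)=r_k(x)e^{V_k(\zeta)}.$$
Draw one Poisson process of points $(u,x,\zeta)$ with intensity $du\otimes\mu$ on $u>0$. At time $b+k$, release the $x$-coordinate of the point minimizing $u/\omega_k(x,\zeta)$.

**Theorem 8 (General upper bound).** Suppose (1) holds with $\sigma_t$ nonincreasing and $\sigma_n\le1/8$. For any $T\le\infty$, the Poisson sampler is an online CPS mechanism. For
$$2\le\alpha\le\frac1{C\sigma_n\log^2(1/\sigma_n)},$$
it is $(\alpha,\varepsilon)$-RDP with
$$\varepsilon\lesssim\alpha\Big(\sigma_n^2\log^3(1/\sigma_n)+\sum_{t\in\mathcal T}\sigma_t^3\Big).$$

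The proof is in Appendix A.5. It represents a changed record as a change of Poisson intensity, and shows that only a bounded expected number of points can influence a block. A $\Delta$-bounded model satisfies (1) with $\sigma_t=\Delta$, so Theorem 5 shows that the cubic term is optimal.

### 5.1 Generalized Linear Models with Gaussian Prior

**Example 9.** Consider a canonical generalized linear model with score norm at most $L$ and prior $\mathcal N(0,\tau^2I_d)$. Every single-record log-likelihood has variance proxy $L^2\tau^2$ under every posterior [1, Proposition 9]. Composing the resulting OPS bound gives $2\alpha TL^2\tau^2$. For small $L\tau$ and $\alpha$ in the stated range, Theorem 8 gives
$$\varepsilon\lesssim\alpha\big(L^2\tau^2\log^3(1/(L\tau))+TL^3\tau^3\big)$$
in every dimension.

### 5.2 Infinite Streams

**Theorem 10 (The two-thirds threshold).**

1. Suppose OPS is $O(t^{-\gamma})$-zCDP between neighboring datasets of sizes $t$ and $t+1$, where $2/3<\gamma\le1$. For each $\alpha\ge2$ and all sufficiently large $n$, there is an online CPS mechanism on $\{n,n+1,\dots\}$ that is $(\alpha,O(\alpha n^{1-3\gamma/2}))$-RDP.
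2. There is a model in which OPS after $t$ records is $O(t^{-2/3})$-zCDP under addition, removal and replacement, but no CPS mechanism on any $\{n,n+1,\dots\}$ has a finite RDP guarantee at any order.

The proof is in Appendix A.6. Throughout the range of part 1, composing the OPS bounds gives a divergent series.

**Example 11 (Gaussian and strongly log-concave models).** Let $y|\theta\sim\mathcal N(\theta,1)$, with a Gaussian prior of variance $\tau^2$. Suppose the records and the prior mean lie in a fixed bounded interval. Then $P_t=\mathcal N(\mu_t,v_t^2)$ with $v_t^2=(t+\tau^{-2})^{-1}$. If the first record changes from $y$ to $y'\neq y$, independent draws have divergence
$$\frac\alpha2(y-y')^2\sum_{t\ge n}v_t^2=\infty.$$
Up to a constant, $\log p(y|\theta)=(y-\mu_t)v_tN-v_t^2N^2/2$ with $N$ standard normal. Lemma 7(1) gives $\sigma_t=O(t^{-1/2})$, so the whole infinite stream can be released at cost $O(\alpha/\sqrt n)$.

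The same bound holds for any log-concave prior on a convex set when the log-likelihoods are uniformly Lipschitz and uniformly strongly concave. The posterior is then $\Omega(t)$-strongly log-concave, which again gives $\sigma_t=O(t^{-1/2})$.

## 6 Discussion

In the uniformly bounded regime, the worst-case cost of keeping a posterior draw current is determined up to universal constants, which we have not optimized. In the unbounded regime, we have not removed the extra logarithm or the restriction on the Rényi order. The lower bounds concern worst-case models, and particular ones such as logistic regression may admit better rates. The model in Theorem 10(2) uses a record domain smaller than its sample space.

Successive releases are strongly dependent. Each is an exact posterior draw, but averaging them does not give the accuracy of independent draws. Exactness is proved for streams that do not react to the releases, so the results do not cover Thompson sampling. We also make no claim about computation: the first sampler evaluates marginal likelihood ratios, and the second is defined through an infinite point process.

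## Appendix

### A.1 Proofs of Lemmas 2 and 7

**Lemma 2.** By Bayes' rule, $c_{t,y}-c_{t+1,y}=\log\mathbb E_{P_t}e^{c_{t,y}+c_{t,z}}$. Both $e^{c_{t,y}}$ and $e^{c_{t,z}}$ have mean one, which gives the identity.

For part 1, let $F(u,v)=\log\mathbb E_{P_t}e^{uc_{t,y}+vc_{t,z}}$. Then $\kappa=\int_0^1\!\int_0^1\partial_u\partial_vF\,du\,dv$. The integrand is the covariance, under a tilted law, of two variables of range at most $\Delta$. Its absolute value is at most $\Delta^2/4$.

For part 2, put $x=|c|/\sigma$. Then
$$(e^c-1)^2\le c^2e^{2|c|}\le\sigma^2x^2e^{x/2}\le16e^{-2}\sigma^2e^x,$$
and the right side has mean at most $9\sigma^2$. The covariance is therefore at most $9\sigma^2$ in absolute value, so $|\kappa|\le9\sigma^2/(1-9\sigma^2)\le11\sigma^2$. ∎

**Lemma 7.** In part 1, let $U=\log p(y|\theta)-a$. Jensen's inequality gives $|\log\mathbb Ee^U|\le\sigma_t\log2$. Since $c_{t,y}=U-\log\mathbb Ee^U$, condition (1) follows.

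In part 2, let $\lambda=1/\sigma_t$ and let $Q$ be the updated posterior. Then
$$\mathbb Ee^{\lambda|c_{t,y}|}\le e^{(\lambda-1)D_\lambda(Q\|P_t)}+e^{\lambda D_{\lambda+1}(P_t\|Q)}\le2e^{2\lambda^2\rho_t}=2e^{2/3}<4.\qquad∎$$

### A.2 Proof of Lemma 3

By convexity of $D_1$, the supremum is at least the mutual information $I(Z;O)$. Independence of the signs gives $I(Z;O)\ge\sum_jI(Z_j;O)$. Given either value of $Z_j$, the law of $O$ is at total variation distance at least $\beta_j/2$ from its unconditional law. Pinsker's inequality gives $I(Z_j;O)\ge\beta_j^2/2$. ∎

### A.3 Proof of Theorem 4

*Step 1: exactness.* The function $\log r_k$ has range at most $k\Delta\le1/2$, and $\mathbb E_{P_b}r_k=1$. Hence $z_k=(\log r_k(X),\log r_k(\tilde X))$ lies in the compact convex set
$$K=\{(u,v):|u|,\,|v|,\,|u-v|\le1/2\}.$$
On $K$ we have $|e^u-e^v|\le e^{1/2}-1<1$. Thus $H(u,v)=\Phi^{-1}((1+e^u-e^v)/2)$ is smooth near $K$, with universally bounded first and second derivatives on $K$, and $a_k=H(z_k)$.

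Each $G_k$ is standard normal and independent of the candidates. Given the candidates, $X$ is therefore selected with probability $(1+r_k(X)-r_k(\tilde X))/2$. By symmetry, for every measurable set $E$,
$$\Pr(\theta_{b+k}\in E)=\mathbb E\big[\mathbf 1_E(X)(1+r_k(X)-r_k(\tilde X))\big]=\mathbb E[\mathbf 1_E(X)r_k(X)]=P_{b+k}(E).$$
The rule at time $b+k$ uses no later records.

*Step 2: sensitivity.* Let the streams differ at position $s$, and fix the same values of $X,\tilde X$ for both. The entries of $\delta_k=z_k-z_{k-1}$ are values of $c_{b+k-1,y_{b+k}}$, so $\|\delta_k\|_\infty\le\Delta$. There are three cases.

- If $b+k<s$, then $\delta_k'=\delta_k$.
- If $b+k=s$, then $\|\delta'_k-\delta_k\|_\infty\le2\Delta$.
- If $b+k>s$, then $P_{b+k-1}$ and $P'_{b+k-1}$ are one-record updates of a common posterior. Two applications of Lemma 2(1) give $\|\delta'_k-\delta_k\|_\infty\le\Delta^2/2$.

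Since $z_0=z'_0=0$, it follows that $\|z'_k-z_k\|_\infty\le3\Delta$ throughout the block.

Put $d_k=a'_k-a_k$, so that $d_0=0$. We have
$$d_k-d_{k-1}=\int_0^1\big[\nabla H(z'_{k-1}+v\delta'_k)\cdot\delta'_k-\nabla H(z_{k-1}+v\delta_k)\cdot\delta_k\big]\,dv,$$
and hence $|d_k-d_{k-1}|\lesssim\|\delta'_k-\delta_k\|_\infty+\Delta^2$. This is $O(\Delta)$ at $k_0=s-b$ and $O(\Delta^2)$ at every other index.

*Step 3: privacy.* Adding $(d_k)$ to $(G_k)$ is achieved by the following translation of the underlying normal vector.

- For $1\le i<m$ with $i\ne k_0$, shift $\xi_i$ by $\sqrt{2m}\,(d_i-d_{i-1})$.
- If $1\le k_0<m$, shift $\zeta_I$ by $\sqrt{2h}\,(d_{k_0}-d_{k_0-1})$ for each $I\in\mathcal J(k_0)$.

Since $m\Delta\le3/2$, the first shift has squared norm $O(m^2\Delta^4)=O(\Delta^2)$. The second has squared norm $O(h^2\Delta^2)$ and occurs in at most one block. Proposition 1(2) converts these norms into bounds on the divergence of the outputs given the candidates. The candidates themselves contribute at most $\alpha\Delta^2$, by Proposition 1(3).

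There are at most $1+2T\Delta$ independent blocks. Their divergences sum to $O(\alpha(h^2\Delta^2+T\Delta^3))$, and $h\lesssim\log(2T)$. ∎

### A.4 Proofs of Theorem 5 and Remark 6

Let $m=\lceil2\log2/\Delta\rceil$ and $\epsilon=(\log2)/m$, so that $\Delta/4\le\epsilon\le\Delta/2$. Take the prior $\pi(j)=2^{-j}$ on $j\ge1$. With respect to the uniform law on $\mathcal Y=\{\pm1\}^{\mathbb N}$, let
$$p(y|j)=e^{\epsilon y(j)}/\cosh\epsilon.$$
This model is $\Delta$-bounded. Write $D^*$ for the supremum in the theorem.

*Step 1: the logarithmic term.* Let $N=\min\{T,m\}$ and let $x_1,\dots,x_N$ be independent fair signs. Use the records $y_s=(x_s,-x_s,-x_s,\dots)$ for $s\le N$, followed by any fixed records. Put $S_t=x_1+\dots+x_t$ and $B_t=2\cdot\mathbf 1\{\theta_t=1\}-1$.

Exactness gives $\mathbb E[B_t\mid x]=\tanh(\epsilon S_t)$. Therefore, for $s,t\le N$,
$$\mathbb E[x_sB_t]=\gamma_t\mathbf 1\{s\le t\},\qquad\gamma_t=t^{-1}\mathbb E[S_t\tanh(\epsilon S_t)]\ge3\epsilon/4,$$
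where the inequality uses $|\epsilon S_t|\le1$. Define
$$F_s=\sum_{t=1}^N\frac{B_t}{\gamma_t\,(t-s+1/2)}.$$
By Hilbert's inequality, the matrix $(1/(t-s+1/2))$ has operator norm at most $\pi$. Hence $\sum_sF_s^2\lesssim N/\epsilon^2$ for every output. On the other hand,
$$\sum_{s=1}^N\mathbb E[x_sF_s]=\sum_{1\le s\le t\le N}\frac1{t-s+1/2}\gtrsim N\log(2N).$$

Let $\hat x_s$ be the conditional mean of $x_s$ given the output and the other signs $x_{-s}$. For fixed $x_{-s}$, let $q_\pm$ be the output densities for $x_s=\pm1$. These come from neighboring streams, so
$$\mathbb E[\hat x_s^2\mid x_{-s}]=\frac12\int\frac{(q_+-q_-)^2}{q_++q_-}\le\int(\sqrt{q_+}-\sqrt{q_-})^2\le D^*.$$
Since $\mathbb E[x_sF_s]=\mathbb E[\hat x_sF_s]$, Cauchy–Schwarz gives $N\log(2N)\lesssim N\sqrt{D^*}/\epsilon$. Thus $D^*\gtrsim\Delta^2\log^2(2N)$.

*Step 2: the linear term.* Now let the first record be a uniform sign sequence $Z$. Follow it by phases $k=1,2,\dots$. Phase $k$ consists of $m$ copies of the record with $y(j)=-1$ for $j\le k$ and $y(j)=1$ for $j>k$. At time $t_k=1+km$,
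$$P_{t_k}(j)\propto2^{-j+2\min\{j-1,k\}}e^{\epsilon Z_j}\propto2^{-|j-k-1|}e^{\epsilon Z_j}.$$
The log-odds of the event $\{\theta_{t_k}=k+1\}$ lie in a universal bounded interval. They increase by $2\epsilon$ when $Z_{k+1}$ changes from $-1$ to $1$. The probability of the event therefore increases by $\gtrsim\epsilon$, whatever the other signs are.

These streams differ only in the first record. Lemma 3 gives $D^*\gtrsim\epsilon^2\lfloor(T-1)/m\rfloor$.

*Step 3: combination.* If $T\le2m$, then $T\Delta^3\lesssim\Delta^2$ and $\log(2T)\le2\log(2N)$, so Step 1 suffices. If $T>2m$, Step 2 gives $D^*\gtrsim T\Delta^3$. Step 1 and the inequality $\log^2(2T)\le2\log^2(2m)+2T/m$ then complete the proof. ∎

For Remark 6, begin Step 2 with $m$ copies of $Z$. The log-odds remain bounded and now change by $2\log2$, so the probability gaps are at least a universal $\beta>0$. Marginal errors of at most $\beta/4$ leave gaps of at least $\beta/2$. For a $\rho$-zCDP mechanism, Lemma 3 and Proposition 1(4) give $m^2\rho\gtrsim\lfloor T/m\rfloor-1$. Hence $\rho\gtrsim T\Delta^3$ when $T\ge2m$. ∎

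### A.5 Proof of Theorem 8

Given a measure $\mu$ on marks $\xi$ and finitely many positive integrable weights $\omega_k(\xi)$, consider a Poisson process with intensity $du\otimes\mu$. Call the point minimizing $u/\omega_k$ the *$k$-th winner*. Let $Q_\mu$ be the joint law of the winners' marks, and put
$$w=\min_k\omega_k,\qquad W=\max_k\omega_k,\qquad g_\alpha(f)=f^\alpha-1-\alpha(f-1)\ge0.$$

**Lemma A.1 (Changing the intensity).** Let $f>0$ and $\alpha>1$. Set $\psi=\int Wg_\alpha(f)\,d\mu$ and $A=\int wf^\alpha\,d\mu$. If $\psi<\infty$ and $\psi\le A/2$, then
$$D_\alpha(Q_{f\mu}\|Q_\mu)\le\frac{2\psi}{(\alpha-1)A}.$$

*Proof.* Finiteness of $\psi$ implies that $Wf$ and $Wf^\alpha$ are integrable. Let $(u_*,\xi_*)$ minimize $u/w$, and let $R$ be the minimum. The $k$-th winner $(u,\xi)$ satisfies
$$u/W(\xi)\le u/\omega_k(\xi)\le u_*/\omega_k(\xi_*)\le R.$$
All winners are thus determined by $(R,\xi_*)$ and the points in the region $\{Rw<u\le RW\}$. It suffices to bound the divergence $D_\alpha$ of these data.

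Under $\mu$, the pair $(R,\xi_*)$ has density $w(\xi_*)\exp(-R\int w\,d\mu)$ with respect to $dR\otimes\mu$. Given this pair, the points in the region form a Poisson process of finite intensity. The same description holds under $f\mu$.

For Poisson processes with finite intensities $f\nu$ and $\nu$, the likelihood ratio is $e^{-\int(f-1)d\nu}\prod f$, with the product taken over the points. Its $\alpha$-th moment is $\exp\int g_\alpha(f)\,d\nu$. Consequently,
$$\begin{aligned}
e^{(\alpha-1)D_\alpha}
&=\int_0^\infty A\exp\Big(-R\!\int w(\alpha f+1-\alpha)\,d\mu+R\!\int(W-w)g_\alpha(f)\,d\mu\Big)dR\\
&=\int_0^\infty Ae^{-R(A-\psi)}\,dR=\frac A{A-\psi}.
\end{aligned}$$
The claim follows from $-\log(1-x)\le2x$ on $[0,1/2]$. ∎

We now prove the theorem.

*Step 1: exactness.* By the Poisson mapping theorem, the points $(u/\omega_k,x)$ have intensity $\mathbb E[e^{V_k}]\,du\otimes P_{b+k}$. The first of them therefore has $x\sim P_{b+k}$. No later records are used.

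*Step 2: a changed record is a change of intensity.* Let the streams have $y_s=y$ and $y'_s=y'$. Blocks ending before $s$ have identical laws. Fix any other block, and write $\sigma=\sigma_b$ and $\phi=c_{b,y'}-c_{b,y}$. Multiplying the intensity or any one weight by a positive constant does not change the law of the winners' marks.

If $s\le b$, then $P'_b\propto e^\phi P_b$ and $r'_k\propto r_k$. The output under $\mathbf Y'$ is thus distributed as the $x$-coordinates under $Q_{f\mu}$, with $\log f=\phi(x)$. Set $\Lambda=1$ in this case.

If $s=b+k_0$ with $1\le k_0<m$, then $P'_b=P_b$ and $r'_k\propto r_ke^{\phi\mathbf 1\{k\ge k_0\}}$. Translating $\zeta_I$ by $4h\phi(x)$ for each $I\in\mathcal J(k_0)$ produces exactly this factor in $\omega_k$, and leaves $x$ unchanged. The same representation therefore holds with
$$\log f=\sum_{I\in\mathcal J(k_0)}\big(|\zeta_I|-|\zeta_I-4h\phi(x)|\big).$$
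Set $\Lambda=h^3$ in this case. In both cases, $|\log f|\le4h^2|\phi|$.

*Step 3: estimates within a block.* Condition (1) holds with $\sigma$ throughout the block, and $(m-1)\sigma\le1/4$. For $t$ in the block, Lemma 2(2) gives $|c_{b,y}-c_{t,y}|\le11(m-1)\sigma^2\le3\sigma$, and likewise for $y'$. By Cauchy–Schwarz,
$$\mathbb E_{P_t}e^{|\phi|/(2\sigma)}\le4e^3.\tag{A.1}$$

Let $v=\sum_{k=1}^{m-1}|r_k-r_{k-1}|$, so that $1-v\le r_k\le1+v$. For any $q\ge0$, Lemma 2(2) also gives
$$\mathbb E_{P_b}[vq]=\sum_{t=b}^{b+m-2}\mathbb E_{P_t}\big[|e^{c_{t,y_{t+1}}}-1|\,q\big]\le\frac34\max_t\|q\|_{L^2(P_t)},\tag{A.2}$$
where the maximum is over the block.

Let $M=\max_k|V_k|$. Since $\mathbb Ee^{\pm\zeta_I/2}=4/3$ and $2m\le2^h$, we have $\mathbb Ee^{2hM}\le2m(4/3)^h\le(8/3)^h$. By Jensen's inequality,
$$\mathbb Ee^{2M}\le8/3.\tag{A.3}$$

For fixed $x$, we next claim that
$$\mathbb E_\zeta\big[e^M(\log f)^2\big]\lesssim\Lambda\phi^2e^{4h^2|\phi|}.\tag{A.4}$$
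When $s\le b$, this follows directly from (A.3). Otherwise, put $\beta=4h|\phi|$. Then $\log f$ is a sum of at most $h$ independent terms. Each has absolute value at most $\beta$ and mean $1-\beta-e^{-\beta}\in[-\beta^2/2,0]$. Hence
$$\big(\mathbb E_\zeta(\log f)^4\big)^{1/2}\lesssim h\beta^2+h^2\beta^4\lesssim h\beta^2e^{h\beta}.$$
Cauchy–Schwarz and (A.3) prove (A.4).

*Step 4: the divergence of one block.* We have $h\lesssim\log(1/\sigma)$, and $\sigma\log^2(1/\sigma)$ is increasing on $(0,1/8]$. By choosing $C$ large in the range of $\alpha$, we can make $\alpha h^2\sigma$ smaller than any prescribed constant in every block. In particular, assume $64\alpha h^2\sigma\le1$.

Use $W\le(1+v)e^M$ and
$$g_\alpha(e^\lambda)\le e^{\alpha\lambda}-1-\alpha\lambda\le\tfrac12\alpha^2\lambda^2e^{\alpha|\lambda|}.$$
Together with (A.4), these give
$$\psi\lesssim\alpha^2\Lambda\,\mathbb E_{P_b}\big[(1+v)\phi^2e^{|\phi|/(8\sigma)}\big]\lesssim\alpha^2\Lambda\sigma^2.$$
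The last step uses (A.2), (A.1) and $\phi^4e^{|\phi|/(4\sigma)}\lesssim\sigma^4e^{|\phi|/(2\sigma)}$.

To bound $A$ below, let $\underline r=\min_kr_k\le r_0=1$. Equation (A.2) with $q=1$ gives $\mathbb E_{P_b}\underline r\ge1/4$. Jensen's inequality under the law proportional to $\underline r\mu$ yields
$$A\ge\mathbb E_\mu\big[\underline r\,e^{-M-|\phi|/\sigma}\big]\ge\tfrac14\exp\big(-4\,\mathbb E_\mu[M+|\phi|/\sigma]\big)\gtrsim1.$$
Since $\alpha^2\Lambda\sigma^2\le(\alpha h^2\sigma)^2$, enlarging $C$ ensures $\psi\le A/2$. Lemma A.1 and $\alpha\ge2$ bound the divergence of the block by $O(\alpha\Lambda\sigma_b^2)$.

*Step 5: summation.* At most one block has $\Lambda\ne1$. It contributes $O(\alpha\sigma_n^2\log^3(1/\sigma_n))$, because $\sigma^2\log^3(1/\sigma)$ is increasing on $(0,1/8]$.

For consecutive block starts $b<b'$, the AM–GM inequality and $b'-b\ge1/(4\sigma_b)$ give
$$\sigma_{b'}^2\le\frac13\sigma_b^2+\frac23\frac{\sigma_{b'}^3}{\sigma_b}\le\frac13\sigma_b^2+\frac83\sum_{b\le t<b'}\sigma_t^3.$$
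Summing over any finite initial collection of blocks and rearranging gives
$$\sum_b\sigma_b^2\le\frac32\sigma_n^2+4\sum_{t\in\mathcal T}\sigma_t^3.$$
Additivity over independent blocks completes the proof, including the case $T=\infty$. ∎

### A.6 Proof of Theorem 10

For part 1, Lemma 7(2) gives (1) with $\sigma_t$ a constant multiple of $t^{-\gamma/2}$, for large $t$. Theorem 8 applies once $n$ is large enough for the chosen $\alpha$. Its bound is $O(\alpha(n^{-\gamma}\log^3n+n^{1-3\gamma/2}))$, and the second term dominates.

For part 2, take $\pi(j)\propto e^{-2j}$ on $j\ge1$. On $\mathcal Y=[1,3]^{\mathbb N}$, with the product uniform law as reference measure, let
$$p(y|j)=\exp(-y(j)/\sqrt j).$$
Assign the remaining probability to one additional outcome outside the record domain.

*Step 1: one draw is private.* Any posterior based on $t\ge1$ records is proportional to $e^{-U(j)}$, where
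$$2j+t/\sqrt j\le U(j)\le2j+3t/\sqrt j.$$
Taking $j=\lceil t^{2/3}\rceil$ shows that $\sum_je^{-U(j)}\ge e^{-7t^{2/3}}$. For $14t^{-1/3}\le v\le1$, it follows that
$$P_t(\theta^{-1/2}>v)\le e^{7t^{2/3}-tv}\le e^{-tv/2}\le e^{-t^{2/3}v^2/2}.$$
For $v>1$ the probability is zero. Thus $\theta^{-1/2}$ has sub-Gaussian norm $O(t^{-1/3})$.

Every single-record log-likelihood ratio is at most $3\theta^{-1/2}$ in absolute value, so it has variance proxy $O(t^{-2/3})$. Proposition 1(3) gives the stated zCDP bound for every ordered neighboring pair.

*Step 2: no coupling is private.* Consider the stream
$$y_i(j)=2+|i-j^{3/2}|-|i-1-j^{3/2}|\in[1,3].$$
By telescoping, its posterior at time $t$ is proportional to $e^{-U_t(j)}$, where
$$U_t(j)=j+2t/\sqrt j+|t/\sqrt j-j|.$$
At the real value $t=k^{3/2}$, AM–GM gives $j+2t/\sqrt j\ge3k$. Also $|t/\sqrt j-j|\ge|j-k|$. Hence
$$U_t(k)=3k,\qquad U_t(k+1)\le3k+2,\qquad U_t(j)\ge3k+|j-k|.$$

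Now round $t$ up to $t_k=\lceil k^{3/2}\rceil$, and replace the first record by $(2+Z_j)_{j\ge1}$ for independent fair signs $Z_j$. These changes alter each $U_t(j)$ by at most $5$. The log-odds of $\{\theta_{t_k}=k\}$ therefore lie in a universal bounded interval.

Changing $Z_k$ from $-1$ to $1$ decreases these log-odds by $2/\sqrt k$, whatever the other signs are. Lemma 3 applies with $\beta_k\gtrsim k^{-1/2}$ for every $k$ with $t_k\ge n$. The streams differ only in their first record, so every CPS mechanism satisfies
$$\sup_{\text{neighbors}}D_1\gtrsim\sum_{k:\,t_k\ge n}\frac1k=\infty.$$
By monotonicity in $\alpha$, the same holds at every Rényi order. ∎
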